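\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent{\bf #1.}}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{Which harmonic oscillators does a given coupling synchronize?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical harmonic oscillators under symmetric position, velocity, and acceleration coupling are considered, with the coupling given and the oscillator left free. It is shown that the mass--stiffness pairs for which synchronization fails either fill the positive quadrant or form at most $c(c-1)/2$ rays, where $c$ is the number of components of the velocity coupling graph. This bound is sharp. The coupling graphs for which almost all weights synchronize every oscillator are then completely characterized. For a 2-connected network on five or more nodes that has both position and acceleration connectors, none in parallel with a damper, the condition is that there be at least two dampers. For connected networks with at least two dampers, weights that synchronize every oscillator are shown to exist if and only if no damper-free block contains connectors of both the other types.
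\end{abstract}

\section{Introduction}

Let $q\geq2$ copies of the oscillator $m_0\ddot x_i+k_0x_i=0$ (where $m_0,k_0>0$) be joined by inertial, dissipative, and restorative connectors. The network obeys
\begin{equation}\label{eqn:x}
(M+m_0I)\ddot x+B\dot x+(K+k_0I)x=0
\end{equation}
where $M,B,K$ are the Laplacians of three undirected graphs $\M,\B,\K$ with positive edge weights $m_{ij},b_{ij},k_{ij}$. One may think of LC-tanks linked by capacitors, resistors, and inductors. The oscillators \emph{synchronize} if $x_i(t)-x_j(t)\to0$ for all $(i,j)$ and all initial conditions.

For $M=0$ the outcome is decided by the coupling alone \cite{ren08,tuna17,tuna19}. Tuna \cite{tuna21}, who gave an eigenvalue test for \eqref{eqn:x}, noticed that this is lost once all three types are present. His example is the chain of six tanks with
\begin{equation}\label{eqn:chain}
k_{12}=2,\quad m_{23}=\tfrac38,\quad k_{34}=2,\quad b_{45}=1,\quad k_{56}=\tfrac32,
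\end{equation}
which synchronizes for $(m_0,k_0)=(2,2)$ but not for $(1,1)$. He also proved that there is no such dependence when $\M$ and $\K$ are \emph{edge-isolated}, i.e., when no node meets edges of both.

The example suggests holding the coupling fixed and asking which oscillators it fails to synchronize. In particular, one would like to know when there are none, in which case we call the coupling \emph{universal}. A universal coupling can be designed without any knowledge of the units it will serve. Our goal is to describe the set of failing oscillators, and to tell from the graphs whether the existence of such oscillators is an accident of the weights or something that survives perturbation. The answer turns on the number of dampers. A single damper in a connected network is enough, for almost all weights, to synchronize almost every oscillator. To synchronize \emph{every} oscillator for almost all weights, a second damper is necessary outside a short list of structures, and it is sufficient in the absence of three explicit obstructions.

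The closest earlier work, besides \cite{tuna21}, is \cite{tuna22}. It is shown there that, for $M=0$, synchronizing weights exist if and only if $\B\cup\K$ is connected and $\B$ has an edge; the graphs for which all weights work are also characterized. Stability for all parameter values, in second-order networks with damped nodes, is studied in \cite{koerts17}. Neither model has inertial connectors, and for $M=0$ our question reduces to the observability of one Laplacian. Here every member of the family $K-sM$, $s>0$, has to be dealt with at once. Thus it is not enough that bad weights be rare; what matters is their codimension, as in the non-crossing rule of von Neumann and Wigner \cite{vnw29}. Two ingredients have precedents. Bronski and DeVille \cite{bronski14} counted the eigenvalues of such a family that cross zero, and the first of our obstructions is a consequence of their count. Our bound on the rays agrees with the number of complex eigenvalues of a generic rectangular two-parameter pencil, found by Shapiro and Shapiro \cite{shapiro09}, and its proof adapts the use of symmetric tensors that \cite{hkp23} credits to Alsubaie. We know of no earlier characterization of universality by graphs.

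Section~\ref{sec:rays} describes the failure set. Section~\ref{sec:two} treats networks with two or more dampers, and Section~\ref{sec:one} those with one.

\section{The failure set}\label{sec:rays}

\begin{definition}
The \emph{failure set} $\F$ of the coupling $(M,B,K)$ is the set of $(m_0,k_0)\in\Real_{>0}^2$ for which the oscillators \eqref{eqn:x} do not synchronize. The coupling is \emph{universal} if $\F=\emptyset$.
\end{definition}

We write $\one$ for the vector of ones, $\one_C$ for the indicator of a vertex set $C$, and $\one_i$ for that of a vertex. Let $\N={\rm null}\,B\cap\one^\perp$, so that $\dim\N=c-1$, where $c$ is the number of components of $\B$. Call $(s,\mu)\in\Real_{>0}\times\Real$ a \emph{resonance} if some nonzero $\xi\in\N$, called a \emph{mode}, satisfies
\begin{equation}\label{eqn:mode}
(K-sM)\xi=\mu\xi .
\end{equation}
By \cite[Lem.~1]{tuna21}, synchronization fails if and only if there are $\omega>0$ and a nonconstant complex vector $\xi$ with $B\xi=0$ and $(K+k_0I)\xi=\omega^2(M+m_0I)\xi$. This is \eqref{eqn:mode} with $s=\omega^2$ and $\mu=sm_0-k_0$. We can take $\xi$ real. We can also take $\xi\perp\one$: this is automatic if $\mu\neq0$, and otherwise we subtract the mean. Hence:

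\begin{lemma}\label{lem:rays}
The set $\F$ is the union, over all resonances $(s,\mu)$, of the rays $\{(m_0,k_0)\in\Real^2_{>0}:k_0=sm_0-\mu\}$.
\end{lemma}

A continuum of rays could conceivably sweep out a proper region of the quadrant. Our first theorem excludes this.

\begin{theorem}\label{thm:rays}
If every $s>0$ is the first coordinate of a resonance, then $\F=\Real^2_{>0}$. Otherwise $\F$ consists of at most $c(c-1)/2$ rays. For each Laplacian $B\neq0$ there are Laplacians $M,K$ that attain this bound.
\end{theorem}

Consider the chain \eqref{eqn:chain}. A mode has $\xi_4=\xi_5$, and this value is nonzero, since otherwise \eqref{eqn:mode} propagates the zero along the chain. Also, $\mu=0$ would make $\xi$ constant. The nodes $5,6$ thus force $\mu=3$, and the nodes $1,\ldots,4$ then force $s=4$, with $\xi=[-2\ \ 1\ \ {-1}\ \ 2\ \ 2\ \ {-2}]^T$. So the chain fails exactly when $k_0=4m_0-3$.

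\begin{proof}[Proof of Theorem~\ref{thm:rays}]
Suppose every $s>0$ occurs. By Rellich's theorem \cite[Ch.~II]{kato} the eigenvalues of $K-sM$ can be listed as real analytic functions $\mu_i(s)$ on $\Real$. Let the columns of $N$ be a basis of $\N$. The product of the analytic functions $\det(N^T(K-sM-\mu_i(s)I)^2N)$ vanishes for $s>0$, so one of them vanishes identically. For that $i$, every $(s,\mu_i(s))$ with $s>0$ is a resonance. Given $(m_0,k_0)$, the function $\mu_i(s)-sm_0+k_0$ is positive at $s=0$, and negative for large $s$ because $\mu_i(s)\leq\|K\|$. It therefore has a positive zero, and $(m_0,k_0)\in\F$.

Suppose now that $s_0>0$ does not occur, so that $L_0=K-s_0M$ has no eigenvector in $\N$. Take distinct resonances $(s_i,\mu_i)$ with modes $\xi_i$. Then
\[
M\xi_i=\alpha_iL_0\xi_i+\beta_i\xi_i,\qquad(\alpha_i,\beta_i)=\frac{(1,-\mu_i)}{s_i-s_0},
\]
and the pairs $(\alpha_i,\beta_i)$ are distinct. We claim that the matrices $\xi_i\xi_i^T$ are linearly independent. If not, let $\sum\gamma_i\xi_i\xi_i^T=0$ be a nontrivial relation with the fewest terms; it has at least two. Multiplying by $M$ gives $L_0X+Y=0$, where $X=\sum\gamma_i\alpha_i\xi_i\xi_i^T$ and $Y=\sum\gamma_i\beta_i\xi_i\xi_i^T$. By symmetry $L_0X=XL_0$, so the range of $X$ is an $L_0$-invariant subspace of $\N$. Hence $X=0$, and then $Y=0$. By minimality these two relations are multiples of the first, so $(\alpha_i,\beta_i)$ is the same for all its terms, a contradiction. The bound follows because the symmetric matrices with range in $\N$ form a space of dimension $c(c-1)/2$.

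Finally let $B\neq0$, so that $c\leq q-1$. Choose an orthonormal basis $z_1,\ldots,z_{q-1}$ of $\one^\perp$ in which $\N=\{\sum_{i\leq c}a_iz_i:\sum a_i=0\}$, and set
\[
M=\sum_i(1+\varepsilon i)z_iz_i^T,\qquad K=\sum_i(1+\varepsilon i^2)z_iz_i^T .
\]
For small $\varepsilon>0$ these are Laplacians, as they annihilate $\one$ and are close to $I-\one\one^T/q$. There is a mode exactly when two of the first $c$ eigenvalues of $K-sM$ coincide. The resonances are thus the distinct points $(i+j,\,1-i-j-\varepsilon ij)$, $1\leq i<j\leq c$.
\end{proof}

\section{Universality under two or more dampers}\label{sec:two}

We now fix the graphs and vary the weights. Let $\U$ be the multigraph that has all the edges of $\M$, $\B$, and $\K$. Inertial and restorative edges are called \emph{reactive}, and $E$ is the set of these. If $\U$ is disconnected or $B=0$, then every $s$ is resonant. A reactive edge parallel to a dissipative one has no effect on the modes and may be deleted. Nothing is lost, then, by the following, which is in force from here on.

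\begin{assumption}\label{ass}
The multigraph $\U$ is connected, has a dissipative edge, and has no reactive edge parallel to a dissipative edge.
\end{assumption}

The values of the $b_{ij}$ play no role. The other weights are collected in $w\in\Real^E$, with $w_e=k_{ij}$ on restorative edges and $w_e=-m_{ij}$ on inertial edges. Thus $w$ ranges over an open orthant $W$, and we call $w$ universal if the coupling is. ``Almost every'' refers to Lebesgue measure on $W$.

A subgraph or edge set is \emph{lossless} if it has no dissipative edge, and \emph{mixed} if it has both an inertial and a restorative edge. A \emph{block} is a maximal connected subgraph without a cut vertex. Two edges lie in one block exactly when they lie on a common cycle, a parallel pair counting as a cycle. A \emph{branch at $v$} is the subgraph formed by all the edges that meet one component of $\U-v$. The obstructions are these.
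\begin{itemize}
\item[(A)] Some block of $\U$ is lossless and mixed.
\item[(B)] For some vertex $v$, one of the lossless branches at $v$ is mixed, and the lossless branches at $v$ together contain at least two edges incident to $v$.
\item[(C)] We have $q=4$ and, up to labeling, the dissipative edges are $23$ and $41$, every reactive edge joins $1$ to $2$ or $3$ to $4$, and there are at least three reactive edges.
\end{itemize}

\begin{theorem}\label{thm:two}
Let Assumption~\ref{ass} hold and let $\B$ have at least two edges.
\begin{enumerate}
\item If {\rm(A)} holds, no $w$ is universal.
\item If {\rm(A)} fails but {\rm(B)} or {\rm(C)} holds, the universal weights and the nonuniversal weights each contain a nonempty open set.
\item If all three conditions fail, almost every $w$ is universal.
\end{enumerate}
In particular, universal weights exist if and only if {\rm(A)} fails.
\end{theorem}

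The proof needs three lemmas and some notation. For an edge $e$ joining $i$ and $j$ put $g_e=\one_i-\one_j$, and let $L(w)=\sum_{e\in E}w_eg_eg_e^T$. Then $K-sM=L(w^s)$, where $w^s$ is $w$ with its inertial entries multiplied by $s$. Given $\xi$, an edge is \emph{active} if $g_e^T\xi\neq0$ and \emph{idle} otherwise. Dissipative edges are idle in every mode. If $J$ is a component of $\M\cup\K$, or a lossless branch at a vertex where the mode vanishes, then \eqref{eqn:mode} gives
\begin{equation}\label{eqn:energy}
\sum_{e\in J}w^s_e(g_e^T\xi)^2=\mu\sum_{i\in J}\xi_i^2 .
\end{equation}
So if such a $J$ is unmixed and has an active edge, its weights have the sign of $\mu$.

Let $r(A)$ be the dimension of ${\rm span}\{g_e:e\in A\}$. If $A$ is a nonempty proper subset of the edges of a block $H$, then
\begin{equation}\label{eqn:rank}
r(A)+r(H\setminus A)\geq r(H)+1,
\end{equation}
because a cycle that meets both sets yields a nonzero vector common to the two spans.

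The first lemma lists the only modes that can survive perturbation of the weights when (A) fails.

\begin{lemma}\label{lem:forms}
There is a closed null set $W_0\subset W$ such that the following hold for $w\notin W_0$. No resonance has $s=1$. Moreover, if {\rm(A)} fails, every mode has $\mu\neq0$, has a mixed set of active edges, and takes one of three forms.
\begin{itemize}
\item[\rm(F1)] The active edges are those of some lossless branches at a vertex $v$ with $\xi_v=0$. In this case {\rm(B)} holds.
\item[\rm(F2)] There is just one idle edge, which is dissipative, and every vertex meets an active edge.
\item[\rm(F3)] We have $q=4$ and, up to labeling, the pairs joined by active edges are $12$ and $34$, and the pairs joined by idle edges are $23$ and $41$.
\end{itemize}
\end{lemma}

By Theorem~\ref{thm:rays}, the first assertion shows that $\F$ is a finite union of rays for almost every $w$, whatever the structure allowed by Assumption~\ref{ass}.

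\begin{proof}
We discard finitely many semialgebraic sets of dimension less than $|E|$, and let $W_0$ be the closure of their union. We use that semialgebraic dimension does not increase under semialgebraic maps or closure, and is at most the dimension of a base plus that of the largest fiber \cite{bcr}.

\emph{Modes with $\mu=0$.} Take a block $H$ whose set $A$ of active edges is nonempty. The spans of the $g_e$ over the different blocks are independent, so
\begin{equation}\label{eqn:circ}
\sum_{e\in A}w_e^s(g_e^T\xi)g_e=0 .
\end{equation}
After centering and scaling, the restriction of $\xi$ to $H$ lies on the unit sphere of a space of dimension $r(H)-r(H\setminus A)$. For each such vector, \eqref{eqn:circ} puts $r(A)$ independent conditions on $w^s$. Hence $w^s$ lies in a set of dimension at most
\[
|E|-1-\big(r(A)+r(H\setminus A)-r(H)\big)\leq|E|-1,
\]
which takes care of $s=1$. Multiplying \eqref{eqn:circ} by $\xi^T$ shows that $A$ is mixed. If (A) fails, $H$ must therefore contain a dissipative edge, and \eqref{eqn:rank} improves the bound to $|E|-2$. Letting $s$ vary confines $w$ to a set of dimension at most $|E|-1$, which we discard.

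\emph{Modes with $\mu\neq0$.} Let $A$ now be the set of all active edges, and put
\[
X={\rm span}\{g_e:e\in A\},\qquad Y=\{\xi\in X:g_e^T\xi=0\mbox{ for all idle }e\},
\]
and $\delta=\dim X-\dim Y$. Let $Z_A$ be the set of $w'\in W$ for which $L(w')$ has an eigenvector with nonzero eigenvalue and active set $A$. Such an eigenvector lies in $Y$. Once a unit eigenvector and its eigenvalue are chosen, $w'$ is subject to $\dim X$ independent affine conditions. Thus $\dim Z_A\leq|E|-\delta$. Since $w^s\in Z_A$, the weights $w$ lie in a set of dimension at most $|E|-\delta+1$. If $s=1$ or $A$ is unmixed, then $w$ itself lies in $Z_A$. It therefore suffices to show that $\delta\geq1$ always, and that for mixed $A$ the value $\delta=1$ leads to one of the three forms.

Call the vertex sets of the nontrivial components of the active graph \emph{clusters}. The space $X$ consists of the vectors that vanish off the clusters and sum to zero on each. Denote orthogonal projection onto $X$ by a bar. Then $\bar\one_i=\one_i-\one_C/|C|$ for $i$ in a cluster $C$, and $\bar\one_i=0$ for other $i$. The number $\delta$ is the rank of the vectors $\bar g_e$ with $e$ idle, and $\bar g_e$ is nonzero on exactly those clusters that $e$ meets. By Assumption~\ref{ass} each cluster meets an idle edge, so $\delta\geq1$.

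Let $\delta=1$. Then an idle edge that meets one cluster meets all of them, and there are at most two clusters.

\emph{Case 1: two clusters $C,C'$.} Every idle edge meeting either one joins them, so they cover all vertices. If the idle edges are all parallel, Assumption~\ref{ass} gives (F2). Otherwise take nonparallel idle edges $ij$ and $i'j'$ with $i,i'\in C$ and $j,j'\in C'$. For some $t$ we have $\bar\one_i=t\bar\one_{i'}$ and $\bar\one_j=t\bar\one_{j'}$. If the edges shared an end, then $t=1$ and they would share both. So $i\neq i'$ and $j\neq j'$, and proportionality forces $|C|=|C'|=2$. As nonparallel idle edges are disjoint, this is (F3).

\emph{Case 2: one cluster, containing every vertex.} Here $\bar g_e=g_e$, so the idle edges are all parallel and we have (F2).

\emph{Case 3: one cluster $C$, missing some vertex.} An idle edge joins some $v\in C$ to the outside, so $\xi_v=0$. Since $\xi$ is nonzero and sums to zero on $C$, we have $|C|\geq3$. Then $\bar\one_v$ is proportional neither to another $\bar\one_i$ nor to any $\one_i-\one_j$ with distinct $i,j\in C$. So every idle edge meeting $C$ joins $v$ to the outside, and the active edges are those of some lossless branches at $v$. Row $v$ of \eqref{eqn:mode} shows that at least two of them meet $v$. If none of these branches were mixed, $A$ would be unmixed by \eqref{eqn:energy}. Hence (B) holds and we have (F1).
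\end{proof}

To produce open sets of nonuniversal weights we reduce to five patterns, each with three reactive edges $e_1,e_2,e_3$. Contraction merges oscillators, so we allow masses $n_i>0$. With $D={\rm diag}(n_i)$, consider
\begin{equation}\label{eqn:sys}
L(w^s)\xi=\mu D\xi,\qquad\beta^T\xi=0,\qquad s>0,\quad\mu\neq0,\quad\xi\neq0,
\end{equation}
where $\beta=\one_u-\one_v$ in P1--P4 and $\beta=\one_v$ in P5. For each pattern we give solutions with $s=\mu=1$ that depend on a parameter $t$, together with the signs of $w=(w_1,w_2,w_3)$. Different letters denote different vertices unless stated otherwise.

\begin{itemize}
\item[P1.] The edges are $ua,\,vb,\,vb$, where $b=a$ is allowed. Take $\xi_u=\xi_v=1$. Take $\xi_a=-n_u/n_a$ and $\xi_b=-n_v/n_b$ if $b\neq a$, and $\xi_a=-(n_u+n_v)/n_a$ if $b=a$. Then
\[
w=\Big(\frac{n_u}{1-\xi_a},\ \frac{n_v}{1-\xi_b}+t,\ -t\Big)
\]
has signs $(+,+,-)$ for $t>0$.

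\item[P2.] The edges are $ua,\,xy,\,yz$, and $v$ is any one of $x,y,z$. Take $\xi_z=1$, $\xi_y=t$, $\xi_x=-(n_z+n_yt)/n_x$, $\xi_u=\xi_v$, and $\xi_a=-n_u\xi_u/n_a$. Then
\[
w=\Big(\frac{n_un_a}{n_u+n_a},\ \frac{n_x(n_z+n_yt)}{n_z+(n_x+n_y)t},\ \frac{n_z}{1-t}\Big)
\]
has signs $(+,+,-)$ for $t>1$.

\item[P3.] The edges are $ua,\,vb,\,av$. With $\sigma=n_u+n_v+n_at$, take $\xi_u=\xi_v=1$, $\xi_a=t$, and $\xi_b=-\sigma/n_b$. Then
\[
w=\Big(\frac{n_u}{1-t},\ \frac{n_b\sigma}{\sigma+n_b},\ \frac{n_u+n_at}{t-1}\Big)
\]
has signs $(-,+,+)$ for $t>1$, $(+,+,-)$ for $0<t<1$, and $(+,-,+)$ for $-n_b<\sigma<0$.

\item[P4.] The edges are $ua,\,vb,\,ab$. With $\sigma$ and $\xi$ as in P3,
\[
w=\Big(\frac{n_u}{1-t},\ \frac{n_vn_b}{\sigma+n_b},\ \frac{n_b(n_u+n_at)}{\sigma+n_bt}\Big)
\]
has signs $(-,+,+)$ for $t>1$.

\item[P5.] The edges are $va,\,vb,\,bz$. Take $\xi_v=0$, $\xi_z=1$, $\xi_b=t$, and $\xi_a=-(n_z+n_bt)/n_a$. Then
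\[
w=\Big(n_a,\ \frac{n_z+n_bt}{t},\ \frac{n_z}{1-t}\Big)
\]
has signs $(+,+,-)$ for $t>1$ and $(+,-,+)$ for $-n_z/n_b<t<0$.
\end{itemize}

These are checked by adding the two parallel weights in P1, after which every pattern is a forest. The equations then say that $\sum n_i\xi_i=0$ on each tree and that, for each edge $ij$, its weight times $\xi_i-\xi_j$ is the sum of $n_l\xi_l$ over the side containing $i$. In each listed range all three edges are active, and the ratio of the two weights of equal sign is a nonconstant rational function of $t$.

Let $G$ be a subgraph of $\U$ with only reactive edges. We say $G$ \emph{reduces} to a pattern if contracting a forest of $G$ and deleting all but three of the other edges yields that pattern, with $u,v$ (only $v$, for P5) going to the vertices so named, and with the signs of the three edges as listed up to a common change of sign.

\begin{lemma}\label{lem:lift}
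If $G$ reduces to a pattern, then \eqref{eqn:sys}, posed on $G$ with $D=I$, is solvable for a nonempty open set of weights of the prescribed signs.
\end{lemma}

\begin{proof}
Let $n_i$ be the number of vertices merged into $i$, and work first on the pattern. Solvability is preserved when the weights of either type are multiplied by a positive number, or all weights by $-1$. Since the ratio noted above is nonconstant, there is a nonempty open set $O$ of weights, of the prescribed signs, for which
\[
\Phi(w;s,\mu,\xi)=\big((L(w^s)-\mu D)\xi,\ \beta^T\xi\big)
\]
has a zero in the open region where $s>0$, $\mu\neq0$, and all three edges are active.

On that region $\Phi$ is a submersion. Indeed, let $(\eta,\tau)$ annihilate the range of its derivative. Varying $w$ gives $g_e^T\eta=0$ on all three edges. Varying $\xi$ then gives $\mu D\eta=\tau\beta$. Each component of a pattern has a vertex where $\beta$ vanishes, so $\eta=0$ and $\tau=0$. By the parametric transversality theorem \cite[Ch.~2]{gp}, zero is a regular value of $\Phi(w;\cdot)$ for almost every $w\in O$. Fix such a $w^*$ and a zero of $\Phi(w^*;\cdot)$.

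Return to $G$ and let $T$ be the contracted forest. Put $s_e=s$ for inertial $e$ and $s_e=1$ for restorative $e$. Consider
\begin{gather*}
\sum_{e\notin T}s_ew_e(g_e^T\xi)g_e+\sum_{e\in T}f_eg_e-\mu\xi=0,\\
g_e^T\xi-p_ef_e/s_e=0\quad(e\in T),\qquad\beta^T\xi=0,
\end{gather*}
with unknowns $(s,\mu,\xi,f)$ and parameters $(w_e)_{e\notin T}$, $(p_e)_{e\in T}$. Take $p=0$, $w_e=0$ on the deleted edges, and $w^*$ on the three others. Our zero lifts to a solution with $\xi$ constant on each tree of $T$: the terms without $f$ in the first equation sum to zero on each tree, so a suitable $f$ exists.

The derivative in the unknowns is onto at this solution. Let $(\eta,h,\tau)$ annihilate its range. Varying $f$ shows that $\eta$ is constant on each tree, so it is a vector on the pattern. Varying $s$, $\mu$, and $\xi$ among vectors constant on the trees shows that $(\eta,\tau)$ annihilates the range of the derivative of $\Phi(w^*;\cdot)$, so $(\eta,\tau)=0$. Varying $\xi$ freely now gives $\sum_{e\in T}h_eg_e=0$, so $h=0$.

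By the implicit function theorem there is a nearby solution for all nearby parameters. Restrict to those for which the $p_e$ and the weights of the deleted edges have the prescribed signs, and put $w_e=1/p_e$ on $T$. Eliminating $f$ gives \eqref{eqn:sys}.
\end{proof}

The last lemma goes the other way, and shows that modes of form (F1) can be designed away for all $s$ at once. Its first step refines the tree-by-perturbation idea of \cite[Lem.~1]{tuna22}. A Laplacian is \emph{grounded} at a vertex by deleting that row and column. We use Ostrowski's theorem \cite[Thm.~4.5.9]{hj}: for $S$ symmetric and $P$ nonsingular, the $i$th eigenvalue of $PSP^T$ is that of $S$ times a number lying between the extreme eigenvalues of $PP^T$.

\begin{lemma}\label{lem:design}
If {\rm(A)} fails, there is a nonempty open set of $w$ for which no mode with $\mu\neq0$ has form {\rm(F1)}.
\end{lemma}

\begin{proof}
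List the lossless branches $J_1,J_2,\ldots$, at the vertices $v_1,v_2,\ldots$, in order of nonincreasing size. Exactly one block $H_i$ of $J_i$ contains $v_i$, and it is unmixed. The $H_i$ are distinct, since two different branches with the same $H_i$ would cover $\U$. The other blocks of $J_i$ are among the $H_j$ with $j>i$. For a block $H$, write $L_H$ for its signed Laplacian.

\emph{Step 1: one block.} Let $H=H_i$ and $v=v_i$. We seek weights on $H$ with the following property.
\begin{itemize}
\item[$(*)$] If $L_H\xi=\mu R\xi$ and $\xi_v=0$, where $\mu$ is real and $R$ is diagonal with entries in $[1/2,\,2q]$, then $\xi=0$.
\end{itemize}
First put nonzero weights on a spanning tree only, rooted at $v$. Suppose $\xi\neq0$ violates $(*)$. Let $y$ be a vertex of least depth with $\xi_y\neq0$, and $x$ its parent. The equation at $x$ yields a second child $y'$ with $\xi_{y'}\neq0$. So $\mu$ is an eigenvalue, relative to $R$, of the Laplacians of two edge-disjoint subtrees grounded at $x$. Each has the form $P\,{\rm diag}(w_e)P^T$ with $P$ a nonsingular reduced incidence matrix. By Ostrowski's theorem, each subtree has a weight within a factor $\kappa_0$ of $\mu$, where $\kappa_0$ depends only on $q$. Hence $(*)$ holds if any two tree weights differ by a factor greater than $\kappa_0^2$.

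By compactness, $(*)$ is an open condition on the weights. It therefore holds on a closed ball $O_i$ of weights on $H_i$, all nonzero and of the prescribed sign. It is also unaffected by multiplying all weights by a nonzero number.

\emph{Step 2: separating the blocks.} Take the weights of $H_i$ from $\varepsilon^iO_i$, for each $i$, and the remaining weights arbitrarily. The Laplacian of $J_i$ with weights $w^s$, grounded at $v_i$, is congruent by a fixed matrix to the direct sum of the grounded Laplacians of its blocks. (Use the coordinates $\xi_y-\xi_{v_j}$, $y\in H_j-v_j$.) So there is $\kappa$, independent of $s$ and $\varepsilon$, such that each of its positive eigenvalues lies in
\[
I_j=[\varepsilon^j/\kappa,\ \kappa\varepsilon^j]
\]
for some restorative block $H_j$ of $J_i$. Choose $\varepsilon$ so small that $\kappa^2\varepsilon\leq1/(2q+1)$, and that $2q\kappa\varepsilon$ is less than the modulus of every eigenvalue of every $L_{H_i}$, with weights in $O_i$, grounded at any vertex.

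Suppose a mode $\xi$ has form (F1). We may assume $\mu>0$, since dividing \eqref{eqn:mode} by $-s$ exchanges the roles of the two types. Then $\mu$ is an eigenvalue of the grounded Laplacian of each active branch at $v$. The $I_j$ are disjoint, so there is only one such branch $J_i$, and $\mu\in I_j$ for one of its blocks $H_j$. Write $H=H_i$, with weights $w^s$. Note that $\xi$ is not identically zero on $H$, and that $(L_H\xi)_v=0=\mu\xi_v$.

For $y\in H-v$, let $Q_y$ be the part of $J_i$ that hangs from $H$ at $y$, let $S$ be its Laplacian grounded at $y$, and let $\zeta$ be the restriction of $\xi$ to $Q_y-y$. Then $S(\zeta-\xi_y\one)=\mu\zeta$. If $Q_y$ does not contain $H_j$, each eigenvalue $\lambda$ of $S$ is negative or lies in an interval $I_l$ with $l\neq j$. Hence $\lambda/(\lambda-\mu)\in[-1/(2q),\,2]$. Solving for $\zeta$ and summing \eqref{eqn:mode} over $Q_y$ gives
\begin{equation}\label{eqn:mass}
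(L_H\xi)_y=\mu\rho_y\xi_y,\qquad\rho_y=1+\one^T(S-\mu I)^{-1}S\one\in[1/2,\,2q].
\end{equation}
Set $\rho_y=1$ if $y=v$ or $Q_y$ has no edges.

If $j=i$, the first equation in \eqref{eqn:mass} holds at every vertex of $H$, which contradicts $(*)$. If $j>i$, it holds at every vertex but the one, $z\neq v$, for which $Q_z$ contains $H_j$. Let $S_z$ be the Laplacian of $H$ with weights $|w^s_e|$, grounded at $z$, and let $\zeta$ now be the restriction of $\xi$ to $H-z$. Then
\[
\big(S_z\mp\mu\,{\rm diag}(\rho_y)\big)\zeta=\xi_zS_z\one ,
\]
with the upper sign if $H$ is restorative. The matrix on the left is positive definite; for the upper sign this follows from $\mu\leq\kappa\varepsilon^{i+1}$ and the choice of $\varepsilon$. Its off-diagonal entries are nonpositive, and it is irreducible because $H-z$ is connected. So its inverse is entrywise positive. The vector $S_z\one$ is nonnegative and nonzero. Therefore $\zeta_v=0$ forces $\xi_z=0$, and then $\zeta=0$, again a contradiction.
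\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
\emph{Part 1} (compare \cite{bronski14}). Let $H$ be a lossless mixed block, with restorative and inertial Laplacians $K_H$ and $M_H$. Their sum is positive definite on the $r(H)$-dimensional space of zero-mean vectors on $H$. As quadratic forms they can thus be brought simultaneously to ${\rm diag}(\theta_i)$ and ${\rm diag}(1-\theta_i)$. By \eqref{eqn:rank} their ranks add up to more than $r(H)$, so some $\theta_i$ lies in $(0,1)$. For $s=\theta_i/(1-\theta_i)$ we get a nonconstant $\xi$ with $(K_H-sM_H)\xi=0$. Extend $\xi$ as a constant over whatever hangs from each vertex of $H$, and subtract its mean. This is a mode for $(s,0)$.

\emph{Part 3.} Let (A) fail and $w\notin W_0$. Form (F2) is impossible with two dissipative edges. In form (F3) the dissipative edges must be $23$ and $41$, so $\N$ is spanned by $[1\ \ {-1}\ \ {-1}\ \ 1]^T$ and \eqref{eqn:mode} reads
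\begin{equation}\label{eqn:square}
k_{12}-sm_{12}=k_{34}-sm_{34}=\mu/2,
\end{equation}
absent weights being zero. If there were only two reactive edges, they would be of the same type. Since the active set is mixed, (C) holds. Form (F1) implies (B). So if (B) and (C) fail as well, there is no mode.

\emph{Part 2.} Under (C), equation \eqref{eqn:square} has a solution $s>0$ if $(k_{12}-k_{34})(m_{12}-m_{34})>0$, and none if this product is negative. With three or more reactive edges both signs occur.

Now let (B) hold at $v$ and (A) fail. Then $v$ is a cut vertex, so (C) fails. By the proof of Part~3, all modes have form (F1) when $w\notin W_0$. Removing $W_0$ from the set of Lemma~\ref{lem:design} leaves a nonempty open set of universal weights.

For the nonuniversal weights, let $G$ be the union of the lossless branches at $v$, and let $J$ be a mixed one. The edges of $J$ at $v$ lie in one block, so they are of one type. Let $e_3$ be an edge of $J$ of the other type. Take two edges of $G$ at $v$. Together with $e_3$ they contain no cycle, because it would be a mixed cycle in $G$. Extend the three to a spanning tree of $G$. Let $e_2$ be the first edge on the tree path from $v$ to $e_3$, and $e_1$ another tree edge at $v$. Contracting the rest of the tree reduces $G$ to P5. The solutions given by Lemma~\ref{lem:lift}, extended by zero, are modes.
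\end{proof}

\section{Universality under a single damper}\label{sec:one}

With only one dissipative edge, form (F2) becomes available, and it turns out to occur for all but a few structures.

\begin{theorem}\label{thm:one}
Let Assumption~\ref{ass} hold and let $uv$ be the only edge of $\B$. Almost every $w$ is universal if and only if {\rm(A)} and {\rm(B)} fail and one of the following holds.
\begin{itemize}
\item[\rm(i)] The graphs $\M$ and $\K$ are edge-isolated.
\item[\rm(ii)] One of $u,v$ meets no reactive edge.
\item[\rm(iii)] Each of $u,v$ meets exactly one reactive edge, and these two edges have a common end.
\item[\rm(iv)] The multigraph $\U$ is a cycle of length four, and the two edges adjacent to $uv$ are of the same type.
\end{itemize}
In all other cases the nonuniversal weights contain a nonempty open set.
\end{theorem}

This is a converse to \cite[Thm.~3]{tuna21} for one damper. If none of (ii)--(iv) applies and the graphs are not edge-isolated, then, by Theorem~\ref{thm:rays} and Lemma~\ref{lem:forms}, there is an open set of weights for which some oscillators synchronize and others do not. The chain \eqref{eqn:chain} has such a structure. The two theorems also combine into a simple rule.

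\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold, and let $\U$ be 2-connected and mixed, with $q\geq5$. Then almost every $w$ is universal if and only if $\B$ has at least two edges.
\end{corollary}

Indeed, (A), (B), and (C) all fail. If $uv$ is the only dissipative edge, then $\M\cup\K$ is connected, which excludes (i). Each of (ii) and (iii) would give a cut vertex, and (iv) needs $q=4$.

The existence statement of Theorem~\ref{thm:two} also needs its second damper. Take six nodes, with inertial edges along the path $u,a,x,v,b,y$, a restorative edge $xy$, and a dissipative edge $uv$. This graph is 2-connected, yet \emph{no} weights on it are universal. To see this let $g=\one_x-\one_y$, and let $\mu(s)$ be the largest eigenvalue of $K-sM$ on $\one^\perp$. It is positive at $s=0$ and negative for large $s$; let $s_*$ be its first positive zero. Since $K=k_{xy}gg^T$, an eigenvector for $0<s<s_*$ is $\xi=(\mu I+sM)^{-1}g$. For small $s$,
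\[
\xi_v-\xi_u=sm_{xv}/\mu^2+O(s^2)>0 .
\]
As $s\to s_*$, the vector $\xi$ tends to a solution of $s_*M\xi=g$. That is the potential of a current running from $x$ to $y$ through $v$, and it has $\xi_u=\xi_x>\xi_v$. So $\xi_u=\xi_v$ for some $s$ in between, which gives a mode. Add a second damper anywhere, and by Theorem~\ref{thm:two} almost all weights become universal.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Suppose (A) and (B) fail, and let $w\notin W_0$. A mode has a mixed active set and has form (F2) or (F3). Under (i), the active set is unmixed by \eqref{eqn:energy}, so there is no mode. Under (ii) there is none either, since in both forms every vertex meets an active edge.

Under (iii), let the two edges be $ua$ and $va$. Form (F3) is impossible. In form (F2), rows $u$ and $v$ of \eqref{eqn:mode} give $w^s_{ua}=w^s_{va}$. So the two edges have the same type and $w_{ua}=w_{va}$, which confines $w$ to a null set.

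Under (iv), let the cycle be $u,a,b,v$. Form (F3) would have an unmixed active set. In form (F2) row $u$ gives $\xi_u\neq0$, so we may take $\xi_u=\xi_v=1$ and $\xi_a+\xi_b=-2$. The equations are
\[
w^s_{ua}(1-\xi_a)=\mu=w^s_{vb}(1-\xi_b),\qquad w^s_{ab}(\xi_a-\xi_b)=\mu(1+\xi_a).
\]
They yield $1/w^s_{ua}+1/w^s_{vb}=4/\mu$ and $w^s_{ab}=\mu/2$. Since $w_{ua}$ and $w_{vb}$ have the same sign, all three weights have the sign of $\mu$, and the active set is again unmixed. This proves sufficiency.

We turn to the other direction. The constructions of modes under (A) and (B) in the proof of Theorem~\ref{thm:two} did not use the number of dissipative edges. So suppose (i)--(iv) all fail. By Lemma~\ref{lem:lift} it suffices to reduce the multigraph $G$ of all reactive edges to one of P1--P4.

Note that for any vertex set $C\supset\{u,v\}$, identifying $C$ to a point makes $G$ connected. Hence $G$ has a spanning forest with exactly one vertex of $C$ in each tree. Contracting it leaves the vertex set $C$ and keeps the edges within $C$. The forest can be chosen to contain any given edge with an end outside $C$; if that edge is left uncontracted, it becomes a pendant edge at a vertex of $C$. Since (ii) fails, there are reactive edges $e_1=ua$ and $e_2=vb$. We use $C=\{u,v,a,b\}$, and the symmetry that exchanges $(u,a)$ with $(v,b)$.

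\emph{Case 1: every choice has $a=b$.} Since (iii) fails, one of $u,v$ is joined to $a$ by two parallel edges. We obtain P1 with $b=a$.

\emph{Case 2: some choice has $a\neq b$, with $e_1,e_2$ of the same type.} Since (i) fails, there is an edge $e_3$ of the other type. Suppose it can be chosen not to join $a$ and $b$. Up to symmetry it then becomes pendant at $v$ or $b$, or it is parallel to $e_2$, or it joins $a$ and $v$. We obtain P2, P1, or P3, respectively.

Otherwise $e_3=ab$ is the only edge of its type. Since (iv) fails, there is a fourth reactive edge $e_4$. It has the type of $e_1$ and $e_2$, so it is parallel to neither. Up to symmetry it becomes pendant at $v$ or $b$, or it joins $a$ to $v$ or $b$. Contract $e_2$ as well. The edges $e_1,e_4,e_3$ then form P3 in the first event, and P1 with $b=a$ in the second.

\emph{Case 3: there are choices with $a\neq b$, and in all of them $e_1,e_2$ differ in type.} Fix such a choice. If $G$ is disconnected, it has two components, one containing $u$ and the other $v$. Since (i) fails, one is mixed, say that of $v$. It contains an edge of the type of $e_1$, which by the case hypothesis does not meet $v$. This edge becomes pendant at $v$ or $b$, and with $e_1,e_2$ it forms P2.

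If $G$ is connected, take a spanning tree containing $e_1,e_2$, and consider the tree path that links these two edges. If the path runs from $u$ to $v$, it has at least two edges by Assumption~\ref{ass}; replace $e_1$ by the first of them. The new $e_1$ is disjoint from $e_2$, so it still differs from $e_2$ in type. We may thus assume that the ends of the linking path are not $u$ and $v$. Keep one edge $e_3$ of this path and contract all tree edges other than $e_1,e_2,e_3$. Up to symmetry $e_3$ now joins $a$ to $v$, giving P3, or joins $a$ to $b$ and has the type of $e_2$, giving P4.
\end{proof}

\section{Conclusion}

A fixed symmetric coupling fails either for all harmonic oscillators or for those on finitely many rays of the mass--stiffness plane. Theorems~\ref{thm:two} and~\ref{thm:one} decide, for every triple of coupling graphs, whether there are no such rays for almost all weights. For two or more dampers they also decide whether the rays can be removed by some choice of weights. We have not settled this last question for a single damper, where the six-node example shows that there are obstructions other than (A).

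\end{document}
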